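# Minimax Sequential Boundaries for Lipschitz E-Values with an Application to Randomized Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

An $L$-Lipschitz null density lowers the rejection threshold of a single e-value below $1/\alpha$ by a fraction of order $L^{-1/2}$. We determine how much of this gain remains when a product of such e-values is monitored indefinitely. The best relative reduction of Ville's boundary has order $L^{-1/2}$ for i.i.d. factors, $L^{-1}$ for independent factors, and $\alpha^{3/2}L^{-1}$ for conditional e-values. In the conditional model the minimax boundary is $1/\alpha-(C(L)+o(1))\sqrt\alpha$, with an explicit $C(L)$, when $L$ exceeds a critical value. The rate changes at and below that value. We also prove a Ville inequality for two boundaries at once. It shows that one coin toss restores the order $L^{-1/2}$ without any independence assumption.

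## 1 Introduction

An e-value is a nonnegative statistic whose null expectation is at most one (Vovk and Wang, 2021). Markov's inequality allows rejection when it reaches $1/\alpha$. Ville's inequality allows the same threshold for a running product of conditional e-values (Ville, 1939). Without further assumptions, indefinite monitoring therefore has no effect on the threshold.

Shen et al. (2026) showed that a single e-value with an $L$-Lipschitz null density, $L\ge4/9$, can be tested at the smaller threshold
$$T^{(L)}_\alpha=\frac1\alpha\Big(1-\frac{\sqrt2\,(1-\alpha)^{3/2}}{3\sqrt L}\Big).$$
For sequential testing they keep the boundary $1/\alpha$ and modify the factors. The modified test can reject earlier or later than the original one, whereas a lower boundary would never delay rejection. This suggests a question:

> *How far can Ville's boundary itself be lowered when every factor has a Lipschitz density?*

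The answer depends on whether the null law can change with time, and on whether it can react to the past. Neither distinction matters for unrestricted e-values. Our contributions are as follows.

- We determine the minimax boundary reduction, up to universal constants, for i.i.d., independent and conditional e-values. The three orders are different.
- In the conditional model, we find the exact small-$\alpha$ constant and a phase transition in $L$.
- We prove a two-boundary Ville inequality. It yields a randomized test that never stops later than Ville's test and whose mean boundary reduction has the optimal order.

### 1.1 Related work

Blier-Wong and Wang (2024) improve e-value thresholds under shape constraints. The closest work is Shen et al. (2026). We use their density classes, their lower bound on the first moment, and their construction of a narrow triangular tail. Their threshold results concern a single observation.

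The slack in Ville's inequality is closely tied to overshoot (Lorden, 1970; Siegmund, 1985). An exact decomposition of this slack is given by de la Peña et al. (2026), who use it to lower the boundary when null expectations can be computed. Fischer and Ramdas (2024) remove overshoot by boosting the factors, and Ding et al. (2026) calibrate finite-horizon boundaries from null samples. Here the null law is known only through $L$, and the horizon is infinite. Classical bounds for i.i.d. factors divide Ville's bound by $\inf_{y>1}\mathbb E[E/y\mid E\ge y]$ (Kingman, 1970; Ross, 1974). This quantity equals one for bounded factors, so it gives no uniform gain over a Lipschitz class.

The randomized Ville inequality of Ramdas and Manole (2026) lowers the threshold at one terminal look. Monitoring their randomly lowered threshold throughout is invalid in general (Ramdas, 2026, Section 7.2). Section 4 gives a randomly lowered threshold that can be monitored throughout.

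Our proofs use two standard tools: the sign-change criterion of Karlin and Novikoff (1963), and comparison of gambling value functions in the manner of Dubins and Savage (1965).

## 2 Problem Setup

Write $a=L^{-1/2}$ throughout.

**Definition 2.1 (Lipschitz classes).** The class $\mathcal E_L$ contains the laws on $[0,\infty)$ with mean at most one and an $L$-Lipschitz density $f$. Its subclass $\mathcal E_L^0$ also requires $f(0)=0$.

**Definition 2.2 (Sequential models).** In the model $\mathrm{cond}$, the law of $E_t$ given $E_1,\dots,E_{t-1}$ lies in $\mathcal E_L$ almost surely. The model $\mathrm{ind}$ adds independence, and the model $\mathrm{iid}$ further requires a common law.

Conditioning on a larger filtration gives nothing new, because both classes are closed under mixtures.

Let $M_0=1$, $M_t=\prod_{s\le t}E_s$, and $A_b=\{M_t\ge b\text{ for some }t\ge0\}$. For a model $\bullet$, define the *slack*, the *minimax boundary* and the *gain* by
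$$\delta^\bullet(b)=1-b\sup_\bullet\mathbb P(A_b),\qquad T^\bullet_\alpha=\inf\Big\{b>1:\sup_\bullet\mathbb P(A_b)\le\alpha\Big\},\qquad G^\bullet_\alpha=1-\alpha T^\bullet_\alpha .$$
Ville's inequality says that $\delta^\bullet\ge0$. Slack converts into gain as follows:
$$\text{a boundary }b=(1-g)/\alpha>1\text{ has level }\alpha\iff\delta^\bullet(b)\ge g.\tag{1}$$

The extremal laws are built from *tent densities*. For $m\ge0$, let $Y_m$ have density
$$g_m(y)=L\,(w_m-|y-m|)_+,\qquad y\ge0,$$
where $w_m=a$ if $m\ge a$, and $w_m=\sqrt{2(a^2+m^2)}-m$ otherwise. The mean of $Y_m$ is continuous in $m$. It equals $c_L:=\sqrt2a/3$ at $m=0$, and equals $m$ for $m\ge a$.

## 3 Rejection Boundaries under Lipschitz Constraints

**Theorem 3.1 (Three rates).** *For $L\ge4/9$ and $0<\alpha\le\min\{1/2,L^{-1/3}\}$,*
$$G^{\rm iid}_\alpha\asymp\frac1{\sqrt L},\qquad G^{\rm ind}_\alpha\asymp\frac1L,\qquad G^{\rm cond}_\alpha\asymp\frac{\alpha^{3/2}}L,$$
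*where $\asymp$ denotes upper and lower bounds with universal positive constants.*

Appendix A.6 derives this from the bounds below.

### 3.1 Boundaries under Independence

The main tool shows that Ville's inequality cannot be tight at two nearby boundaries. It does not require independence.

**Lemma 3.2 (Two-boundary Ville inequality).** *Let $(E_t)$ be conditional e-values for a filtration $(\mathcal F_t)$. Suppose that $\mathbb E[\min\{E_t,r\}\mid\mathcal F_{t-1}]\le1-\theta$ for all $t$, where $r>1$ and $\theta>0$. Put $\rho=(r-1)/\theta$. Then for every $b>0$,*
$$\rho\,\mathbb P(A_b)+\mathbb P(A_{b/r})\le\frac{\rho+1}b .$$

*Proof.* Let $\tau$ be the first $t\ge0$ with $M_t\ge b/r$. We claim that on $\{\tau<\infty\}$,
$$\rho\,\mathbb P(A_b\mid\mathcal F_\tau)+1\le(\rho+1)M_\tau/b.$$
This is clear if $M_\tau\ge b$. Otherwise, Ville's inequality from time $\tau+1$ and the bound $b/M_\tau\le r$ give
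$$\mathbb P(A_b\mid\mathcal F_\tau)\le\mathbb E[\min\{M_\tau E_{\tau+1}/b,1\}\mid\mathcal F_\tau]\le(1-\theta)M_\tau/b.$$
The claim follows because $1\le rM_\tau/b$ and $\rho(1-\theta)+r=\rho+1$. Integrate it over $\{\tau<\infty\}$ and use $\mathbb E[M_\tau;\tau<\infty]\le1$. ∎

**Theorem 3.3 (Independent factors).** *For $L\ge2$ and $b>1$,*
$$\frac1{240L}\le\delta^{\rm ind}(b)\le\frac1{6L}+\frac{b^{-3/2}}{\sqrt L}.$$

*Proof Sketch.* After the first step, the remaining factors face the boundary $b/E_1$. This boundary is spread out and independent of them, so Lemma 3.2 forces slack. For the upper bound, the first factor attempts a single jump to $b$. A failed attempt leaves expected capital of order $a$, and the later factors waste only a fraction of order $a$ of it. Appendix A.2 gives the proof.

**Theorem 3.4 (I.i.d. factors).** *For $L\ge1$ and $b>1$,*
$$\frac{2^{-19}}{\sqrt L}\min\Big\{1,\frac{\log b}{\log(8\sqrt{2L})}\Big\}\le\delta^{\rm iid}(b)\le\frac1{3\sqrt L}.$$

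*Proof Sketch.* We cover a fixed share of the law by $N$ intervals on which Lemma 3.2 applies. Each step then adds slack of order $a/N$. When $N$ must be large, long upward jumps carry little of the mean, so the slack accumulates over proportionally more steps. Appendix A.3 gives the proof.

Since $\sqrt2\,(0.8)^{3/2}>1$, the upper bound shows that $T_\alpha^{(L)}$ is not a valid sequential boundary for any $L\ge1$ and $\alpha\le0.2$, even with i.i.d. factors.

### 3.2 Boundaries for Conditional E-Values

**Theorem 3.5 (Conditional factors).** *For $L\ge4$ and $b>1$,*
$$\frac{b^{-3/2}}{12L}\le\delta^{\rm cond}(b)\le\frac{3b^{-3/2}}L+\frac{3b^{-3}}{\sqrt L}.$$
*The lower bound holds for all $L\ge1$. Hence, for $L\ge1$ and $\alpha\le1/2$, the boundary $1/\alpha-\sqrt\alpha/(12L)$ has level $\alpha$.*

The proof is in Appendix A.4. For fixed $L$ we can identify the exact correction. We treat both $\mathcal E_L$ and $\mathcal E_L^0$, since the sequential calibration of Shen et al. (2026) uses the latter. Define $m_0$, $\psi(s)=\mathbb EY_{m_0}^s$, and the value $L_*$ at which $\psi(5/2)=1$, as follows.

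| Class | Range | $m_0$ | $\psi(s)$ | $L_*$ |
|---|---|---|---|---|
| $\mathcal E_L$ | $L>2/9$ | $0$ | $\dfrac{2(\sqrt2a)^s}{(s+1)(s+2)}$ | $2(8/63)^{4/5}\approx0.384$ |
| $\mathcal E_L^0$ | $L>1$ | $a$ | $\dfrac{(2^{s+2}-2)a^s}{(s+1)(s+2)}$ | $\big((64\sqrt2-8)/63\big)^{4/5}\approx1.241$ |

Outside these ranges the class contains at most one law, by Lemma A.1.

**Theorem 3.6 (Exact constant and phase transition).** *For either class, fix $L$ in the stated range. As $\alpha\downarrow0$,*
$$\frac1\alpha-T_\alpha^{\rm cond}=\begin{cases}(C(L)+o(1))\sqrt\alpha,&L>L_*,\\ \Theta\big(\sqrt\alpha\,\log(1/\alpha)\big),&L=L_*,\\ \Theta(\alpha^{\gamma-2}),&L<L_*.\end{cases}$$
*Here $\gamma\in(1,5/2)$ solves $\psi(\gamma)=1$, and*
$$C(L)=\frac1{\sqrt L}\inf\left\{\frac{(1-\mathbb EY_m)^{3/2}}{1-\mathbb EY_m^{5/2}}:\ m\ge m_0,\ \mathbb EY_m^{5/2}<1\right\}.$$
*Moreover, $L\,C(L)\to3\sqrt6/20$ as $L\to\infty$.*

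*Proof Sketch.* At capital $x=M_t/b$, a nearly least favorable law combines a tent $g_m$ with a narrow triangle starting at $1/x$. Its expected overshoot, in units of $b$, is about $a(1-\mathbb EY_m)^{3/2}x^{5/2}$. Repeated attempts produce a geometric series with ratio $\mathbb EY_m^{5/2}$. When $L\le L_*$, no admissible tent makes the series converge. Appendix A.5 gives the proof, including the matching bounds over all null laws.

**Unified view.** The single-observation gain comes from the capital, of order $a$, that smoothness leaves below the threshold. Monitoring lets the null use this capital again. A fixed law must still waste order $a$. A law that varies with time recovers all but order $a^2$. A law that reacts to the past can aim every jump at the boundary, and recovers almost everything.

## 4 Application to Randomized Sequential Testing

A null law can aim at the boundary only if the boundary is fixed. Randomization removes this possibility.

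**Proposition 4.1 (A coin-toss boundary).** *Let $L\ge1$. Toss a fair coin independently of $(E_t)$, and set*
$$\beta=\frac1\alpha\ \text{ on tails},\qquad\beta=\frac1{\alpha\,(1+1/(9\sqrt L))}\ \text{ on heads}.$$
*Rejecting when $M_t$ first reaches $\beta$ has level $\alpha$ in the conditional model. Conversely, every independent random boundary $\beta>1$ of level $\alpha$ satisfies $\mathbb E\beta\ge(1-1/(3\sqrt L))/\alpha$, even in the i.i.d. model.*

*Proof.* By (3) in the appendix, Lemma 3.2 applies with $r=1+a/9$, $\theta=a/9$ and $\rho=1$. Taking $b=1/\alpha$ proves validity. For the converse, (4) and Jensen's inequality give $\alpha\ge(1-a/3)\mathbb E[1/\beta]\ge(1-a/3)/\mathbb E\beta$. ∎

The factors must not be chosen using the outcome of the coin.

## 5 Numerical Illustration

Take $L=4$ and $\alpha=0.05$. Ville's boundary is $20$, and $T_\alpha^{(L)}\approx15.64$. Evaluating Theorems 3.3–3.5 through (1) gives
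$$T_\alpha^{\rm iid}\ge16.66,\qquad19.04\le T_\alpha^{\rm ind}\le19.98,\qquad19.82\le T_\alpha^{\rm cond}\le19.996.$$
The randomized test uses the boundaries $20$ and approximately $18.95$ with equal probability. Its mean boundary is smaller than every valid deterministic boundary in the conditional model.

## 6 Discussion

For conditional e-values with $L>L_*$, keeping Ville's boundary, as Shen et al. (2026) do, loses only order $\sqrt\alpha$. A relative gain that persists as $\alpha\downarrow0$ becomes available under independence or with randomization.

The lower-bound constants in Theorems 3.3 and 3.4 are too small for practical use, and we have not determined the sharp ones. Our results also concern constant boundaries for the untransformed product. Optimizing the boundary and the one-step transformation together remains open.

## A Proofs

### A.1 Tent Densities

**Lemma A.1.** *Let $X$ have finite mean and an $L$-Lipschitz density $f$ on $[0,\infty)$.*

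1. *We have $f\le\sqrt{2L}$. The variable $X$ stochastically dominates $Y_0$, and it dominates $Y_a$ if $f(0)=0$.*
2. *For convex $\varphi$, $\mathbb E\varphi(X)\ge\mathbb E\varphi(Y_m)$ if $\mathbb EX=\mathbb EY_m$. The same holds if $\mathbb EX\le\mathbb EY_m$ and $\varphi$ is also nonincreasing.*

*Proof.* Integrating $f(y+s)\ge(f(y)-Ls)_+$ over $s\ge0$ gives $f(y)^2\le2L$.

On the support of $g_m$, the difference $f-g_m$ is nonincreasing to the left of $m$ and nondecreasing to the right. Elsewhere it is nonnegative. So $J=\{f<g_m\}$ is a bounded interval, and it is empty only if $f=g_m$.

If $m=0$, or if $m=a$ and $f(0)=0$, then $f\le g_m$ up to the right end of $J$ and $f\ge g_m$ afterwards. This proves the stochastic dominance.

For part 2, let $\ell$ be the affine function agreeing with $\varphi$ at the ends of $J$. Then $(\varphi-\ell)(f-g_m)\ge0$ everywhere. Hence $\mathbb E\varphi(X)-\mathbb E\varphi(Y_m)\ge\ell'\cdot(\mathbb EX-\mathbb EY_m)\ge0$. ∎

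**Moment bounds.** Consider a nonnegative $L$-Lipschitz function on $[b,\infty)$ with mass $p$. Dividing it by $p$ and applying part 1 with constant $L/p$ shows that
$$\text{its first moment about }b\text{ is at least }c_Lp^{3/2},\text{ and at least }ap^{3/2}\text{ if it vanishes at }b.\tag{2}$$
The first bound is Lemma 3.2 of Shen et al. (2026).

For $L\ge1$ and $E\in\mathcal E_L$, part 2 with $m=1$ gives
$$\mathbb E\min\{E,1+\tfrac a9\}\le1-\tfrac a6\big(\tfrac89\big)^3\le1-\tfrac a9,\qquad\mathbb E(1-E)_+^2\ge\tfrac{a^2}{12},\qquad\mathbb E\sqrt E\le\mathbb E\sqrt{Y_1}<1.\tag{3}$$
The classes increase with $L$, so $\sup_{\mathcal E_L}\mathbb E\sqrt E<1$ also for $L<1$.

**The tent walk.** Let $L\ge1$ and $b>1$, and take i.i.d. factors distributed as $Y_1$. Then $M_t\to0$ by (3). The martingale stopped at the crossing time $\tau$ is bounded, so $\mathbb E[M_\tau;\tau<\infty]=1$. Also $\mathbb E[Y_1-y\mid Y_1\ge y]\le a/3$ for $1<y<1+a$. Hence $1\le b(1+a/3)\mathbb P(A_b)$, and
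$$b\,\mathbb P(A_b)\ge1-a/3.\tag{4}$$

**The jump density.** Suppose that $\mu=\mathbb EY_m<1$ and that $b>1$ is at least the right endpoint of $Y_m$. Let $p\in(0,1)$ solve $(1-p)\mu+p(b+a\sqrt p)=1$, and put
$$f_{m,b}(y)=(1-p)g_m(y)+L\big(a\sqrt p-|y-b-a\sqrt p|\big)_+ .$$
This is an $L$-Lipschitz density with mean one, and it vanishes at zero if $m\ge a$. Under it,
$$\mathbb P(E\ge b)=p\le\frac{1-\mu}{b-\mu}\le\frac1b,\qquad\mathbb E(E-b)_+=ap^{3/2}.\tag{5}$$

### A.2 Proof of Theorem 3.3

Let $A'_b$ be the crossing event for $(E_2,E_3,\dots)$, and put $U(y)=y-b\,\mathbb P(A'_{b/y})\ge0$. By independence,
$$1-b\,\mathbb P(A_b)=1-\mathbb EE_1+\mathbb EU(E_1).$$

*Lower bound.* Set $s=a^2/40$ and $y_0=9a/40$. For $y\ge y_0$, the ratio $r=1+s/y$ is at most $1+a/9$. By (3), Lemma 3.2 applies with $\theta=r-1$, and it gives $U(y)+U(y+s)\ge s$. If $f$ is the density of $E_1$, then
$$2\,\mathbb EU(E_1)\ge s\int_{y_0}^6\min\{f(y),f(y+s)\}\,dy\ge s\Big(1-\sqrt{2L}\,y_0-\frac16-6Ls\Big)\ge\frac s3 .$$
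The middle step uses the density bound, Markov's inequality and the Lipschitz condition. Thus the slack is at least $s/6=a^2/240$.

*Upper bound.* Give $E_1$ the density $f_{0,b}$, which is allowed because $\sqrt2a\le1<b$. Let the later factors be copies of $Y_1$. Then $U(y)=y-b$ for $y\ge b$, and $U(y)\le ay/3$ for $y<b$ by (4). By (5), the slack is at most $ab^{-3/2}+ac_L/3\le ab^{-3/2}+a^2/6$. ∎

### A.3 Proof of Theorem 3.4

The upper bound is (4). For the lower bound, fix the common law of the factors. We use only that its mean is at most one and its density is at most $B=\sqrt{2L}$. Put
$$d(x)=1-\mathbb P(A_{1/x})/x\ge0,\qquad h(r)=1-\mathbb E\min\{E,r\},\qquad\sigma=h(1).$$
The slack at $b$ is $d(1/b)$. The function $h$ is nonincreasing, and $h(r)\ge\sigma-(r-1)$ for $r\ge1$. Conditioning on the first factor gives
$$d(x)\ge\mathbb E[E\,d(xE)],\qquad x<1.\tag{6}$$
Lemma 3.2, with boundary $1/(xy)$ and ratio $z/y$, gives
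$$z\,d(xz)\ge(z-y)\big(1-d(xy)/\theta\big)\quad\text{if }0<y<z\text{ and }h(z/y)\ge\theta>0.\tag{7}$$

**Lemma A.2.** *Let $I=[u,v]\subset(0,\infty)$ and $q=\mathbb P(E\in I)$. Suppose that $h(v/u)\ge\theta>0$, $0\le k\le\theta/4$ and $0<\eta\le u\theta/8$. If $d(xy)\ge k$ for all $y\in I$, then*
$$\mathbb E[E(d(xE)-k);E\in I]\ge\eta\,(q-8Bkv-16B\eta).$$

*Proof.* The integrand is nonnegative, so we may assume $q>8Bkv+16B\eta$. Split $I$ at a point $y_*$ into two parts of probability $q/2$.

If $d(xy)\ge\theta/2$ throughout the left part, that part contributes at least $qu\theta/8\ge\eta q$.

Otherwise (7) gives $z\,d(xz)\ge(z-y_*)/2$ on the right part. By the density bound, this part has first moment at least $q^2/(8B)$ about $y_*$. It therefore contributes at least $q^2/(16B)-kvq/2\ge\eta q$. ∎

**Case 1: $\sigma\le1/8$.** The density and mean bounds give $1/(4B)\le\mathbb E|E-1|\le2\sigma$. Hence $[1-4\sigma,1+4\sigma]\subset[1/2,3/2]$ has probability at least $1/2$. Divide it into 32 equal intervals, each of which has $v/u\le1+\sigma/2$. Apply Lemma A.2 with $\theta=\sigma/2$, $k=0$ and $\eta=2^{-11}/B$. By (6), for every $x<1$,
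$$d(x)\ge\eta\big(\tfrac12-\tfrac14\big)=2^{-13}/B.$$
This exceeds the claimed bound.

**Case 2: $\sigma>1/8$.** Now $h>1/16$ on $[1,17/16]$. So there is a least integer $N\ge1$ with
$$h(r)\ge\theta:=\frac1{16N},\qquad\text{where }r=(8B)^{1/N}.$$
If $N\ge2$, minimality and $r^2\ge(8B)^{1/(N-1)}$ give $h(r^2)<1/(16(N-1))$. Thus $r^2>17/16$, which also holds if $N=1$. It follows that
$$N\le33\log(8B)\le128B,\qquad R:=2r^2\le r^{26}.$$

Let $\varepsilon=1-\mathbb E[E;E\le R]$. Since $R\,\mathbb P(E>R)\le\varepsilon$, we have $h(r^2)\ge\varepsilon/2$. Therefore $\varepsilon\le1/N$ if $N\ge2$, and this bound is trivial if $N=1$.

The interval $[1/(4B),2]$ has probability at least $1/4$. Divide it into $N$ intervals with endpoint ratio $r$. Their right endpoints sum to at most $2/(1-1/r)\le68$.

Set $k_j=2^{-13}j/(BN)$. We show by induction that
$$d(x)\ge k_j\quad\text{for }x<R^{-(j-1)},\ 1\le j\le N.$$
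For such $x$ and all $y\le R$, we have $d(xy)\ge k_{j-1}$. This is nonnegativity when $j=1$, and the induction hypothesis otherwise. Apply Lemma A.2 to the $N$ intervals with $k=k_{j-1}$ and $\eta=2^{-9}/(BN)$. Together with (6), this yields
$$d(x)\ge(1-\varepsilon)k_{j-1}+\eta\Big(\frac14-\frac{68}{1024}-\frac1{32}\Big)\ge k_{j-1}-\frac{2^{-13}}{BN}+\frac{2^{-12}}{BN}=k_j .$$

Finally, put $\xi=\min\{1,\log b/\log(8B)\}$ and $j=\lceil N\xi/26\rceil$. Then $R^{j-1}<(8B)^\xi\le b$. So $d(1/b)\ge2^{-13}\xi/(26B)\ge2^{-19}a\xi$. ∎

### A.4 Proof of Theorem 3.5

For $0<x<1$, write $b=1/x$ and $D(x)=x\,\delta^{\rm cond}(b)$. For a law $E$ in the class, write
$$p=\mathbb P(E\ge b),\qquad\Delta=1-\mathbb E\min\{E,b\}.$$
By (2), $\Delta\ge\mathbb E(E-b)_+\ge c_Lp^{3/2}$. Given $E_1$, the remaining factors again belong to the conditional model. Hence
$$D(x)\ge\inf_E\big\{x\Delta+\mathbb E[D(xE);E<b]\big\}.\tag{8}$$

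The next lemma holds for both classes.

**Lemma A.3 (Comparison).** *Let $\Phi\ge0$ be continuous on $(0,1)$, with $\Phi(x)/\sqrt x$ bounded.*

1. *Suppose that $\Phi\le D$ on $[x_0,1)$, and that $\Phi(x)\le x\Delta+\mathbb E[\Phi(xE);E<b]$ for all $x<x_0$ and all $E$ in the class. Then $\Phi\le D$.*
2. *Let $m\ge m_0$, $\mu=\mathbb EY_m<1$, $x_0<1$ and $x_0Y_m<1$ almost surely. Put $\kappa=a\big(\frac{1-\mu}{1-x_0}\big)^{3/2}$. Suppose that $\Phi(x)\ge\kappa x^{5/2}+\mathbb E\Phi(xY_m)$ for $x\le x_0$, and that $\Phi(x)\ge x$ for $x>x_0$. Then $D\le\Phi$. If $L\ge1$, the last condition may be replaced by $\Phi(x)\ge ax/3$.*

*Proof.* For part 1, let $s=\sup(\Phi-D)_+/\sqrt x<\infty$. By (8), $s\le s\sup_E\mathbb E\sqrt E$, so $s=0$.

For part 2, track the capital in units of the boundary. While its value $x$ is at most $x_0$, draw the next factor from $f_{m,1/x}$. Once it exceeds $x_0$, switch permanently to admissible i.i.d. factors, using $Y_1$ if $L\ge1$.

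Let $\bar D(x)$ be $x$ minus the crossing probability of this sequence. Then $D\le\bar D\le x$. On $(x_0,1)$ we have $\bar D\le\Phi$, using (4) for the variant with $L\ge1$. For $x\le x_0$, (5) gives
$$\bar D(x)\le\kappa x^{5/2}+\mathbb E\bar D(xY_m).$$
Thus $s=\sup(\bar D-\Phi)_+/x\le1$ satisfies $s\le\mu s$, and $s=0$. ∎

*Lower bound.* Use part 1 with $x_0=1$ and $\Phi(x)=a^2x^{5/2}/12$. With $\varepsilon=a^2b^{-3/2}/12$, we need
$$\Delta+\varepsilon\,\mathbb E[E^{5/2};E<b]\ge\varepsilon.$$
For $y\ge0$ we have $y^{5/2}\ge1+\frac52(y-1)+\frac32(1-y)_+^2$. Together with (3), this gives
$$\mathbb E[E^{5/2};E<b]\ge1-\tfrac52\Delta-\tfrac52bp+\tfrac{a^2}8.$$
Since $1-\frac52\varepsilon\ge\frac{19}{24}$, it suffices to show that
$$\tfrac{19}{24}c_Lp^{3/2}+\tfrac18\varepsilon a^2\ge\tfrac52\varepsilon bp .$$
By the inequality $(u+v)^3\ge\frac{27}4u^2v$, the cube of the left side is at least $\frac3{16}(\frac{19}{24})^2\varepsilon a^4p^3\ge0.117\,\varepsilon a^4p^3$. The cube of the right side is $\frac{125}{1152}\varepsilon a^4p^3\le0.109\,\varepsilon a^4p^3$.

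*Upper bound.* Use part 2 with $m=1-a^2\ge a$ and $x_0=1/2$, so that $\kappa\le3a^4$. We have
$$\mathbb EY_m^4=m^4+m^2a^2+a^4/15\le m^2+a^4/15\le1-a^2.$$
Since $y^{5/2}\le(y+y^4)/2$, also $\mathbb EY_m^{5/2}\le1-a^2$. Therefore $\Phi(x)=3a^2x^{5/2}+3ax^4$ satisfies the hypotheses of the variant with $L\ge1$. ∎

By inclusion of classes, the lower bound implies, for both classes and all $L$,
$$H(x):=D(x)/x^{5/2}\ge\frac1{12\max\{L,1\}}.\tag{9}$$

### A.5 Proof of Theorem 3.6

By (1), it suffices to show, as $x\downarrow0$, that $D(x)\sim C(L)x^{5/2}$, $D(x)=\Theta(x^{5/2}\log(1/x))$ and $D(x)=\Theta(x^\gamma)$ in the three respective cases.

**The case $L>L_*$: upper bound.** Take $m\ge m_0$ with $\mathbb EY_m^{5/2}<1$, and choose $s>5/2$ with $\mathbb EY_m^s\le1$. For small $x_0$, Lemma A.3(2) applies to
$$\Phi(x)=\frac{\kappa x^{5/2}}{1-\mathbb EY_m^{5/2}}+x_0^{1-s}x^s.$$
Let $x\downarrow0$, then let $x_0\downarrow0$, and minimize over $m$. This gives $\limsup_{x\downarrow0}H(x)\le C(L)<\infty$.

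**The case $L>L_*$: lower bound.** Let $C_-=\liminf_{x\downarrow0}H(x)$. It is finite by the upper bound and positive by (9). By (8), there are $x_n=1/b_n\to0$ and variables $X_n$ in the class, with densities $f_n$, such that
$$b_n^{3/2}\Delta_n+\mathbb E[X_n^{5/2}H(x_nX_n);X_n<b_n]\le C_-+o(1).\tag{10}$$
Here $\Delta_n$ and $p_n$ are the quantities $\Delta$ and $p$ for $X_n$ and $b_n$. By (9), the moments $\mathbb E[X_n^{5/2};X_n<b_n]$ are bounded.

By the Arzelà–Ascoli theorem and tightness, a subsequence of $f_n$ converges locally uniformly to a density $f$ in the class. Let $\mu$ be its mean. The moment bound gives $\mathbb E[X_n;X_n<b_n]\to\mu$. Since $\Delta_n\to0$, it follows that $b_np_n\to1-\mu$.

Put $z_n=f_n(b_n)/L\le\sqrt2a$. On $[b_n-z_n,b_n]$, the density $f_n$ lies above the ramp $L(y-b_n+z_n)$, whose mass is $Lz_n^2/2$. The moment bound therefore forces $z_n=O(b_n^{-5/4})$. Apply the second bound in (2) to the function that equals this ramp up to $b_n$ and equals $f_n$ afterwards:
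$$ap_n^{3/2}\le\mathbb E(X_n-b_n)_++z_n(p_n+Lz_n^2/2)\le\Delta_n+O(b_n^{-9/4}).$$

By Lemma A.1(1) and continuity, $\mu=\mathbb EY_m$ for some $m\ge m_0$. Fatou's lemma in (10) and Lemma A.1(2) now give
$$C_-\ge a(1-\mu)^{3/2}+C_-\,\mathbb EY_m^{5/2}.$$
If $\mu=1$, then $\mathbb EY_m^{5/2}>1$, which contradicts $C_->0$. So $\mu<1$, and the display yields $\mathbb EY_m^{5/2}<1$ and $C_-\ge C(L)$.

**The cases $L\le L_*$: upper bounds.** The function $\psi$ is strictly convex and $\psi(1)<1$. Hence $\psi'(5/2)>0$, and $\gamma$ is unique. Apply Lemma A.3(2) with $m=m_0$, a small fixed $x_0$, and
$$\Phi(x)=\begin{cases}x_0^{1-\gamma}x^\gamma+\dfrac{\kappa\,(x^\gamma-x^{5/2})}{\psi(5/2)-1},&L<L_*,\\[2ex] x^{5/2}\Big(x_0^{-3/2}+\dfrac{\kappa\log(1/x)}{\psi'(5/2)}\Big),&L=L_*.\end{cases}$$
Both functions satisfy $\Phi(x)=\kappa x^{5/2}+\mathbb E\Phi(xY_{m_0})$, and both are at least $x$ on $(x_0,1)$.

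**The cases $L\le L_*$: lower bounds.** Write $Y=Y_{m_0}$, and let $w$ be its right endpoint. By Lemma A.1(1), any $E$ in the class can be coupled so that $E\ge Y$. For $b>w$ and nondecreasing $\varphi\ge0$ on $[0,b)$, Markov's inequality gives
$$\mathbb E[\varphi(E);E<b]\ge\mathbb E[\varphi(Y);E<b]\ge\mathbb E\varphi(Y)-\varphi(w)/b.\tag{11}$$

Suppose first that $L<L_*$. Take $\Phi(x)=c(x^\gamma+Kx^{\gamma+1})$, where $K=2w^\gamma/(\psi(\gamma+1)-1)$. By (11),
$$\mathbb E[\Phi(xE);E<b]-\Phi(x)\ge c\,x^{\gamma+1}(w^\gamma-Kw^{\gamma+1}x).$$
This is nonnegative below some $x_0$ that does not depend on $c$. By (9), $\Phi\le D$ on $[x_0,1)$ for small $c$. Lemma A.3(1) gives $D\ge\Phi$.

Now suppose that $L=L_*$, and take $\Phi(x)=c\,x^{5/2}(2+\log(1/x))$. Put $\ell=2+\log b$ and $\varphi(y)=y^{5/2}(\ell-\log y)$. The inequality needed for Lemma A.3(1) is
$$b^{3/2}\Delta/c+\mathbb E[\varphi(E);E<b]\ge\ell.\tag{12}$$
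On $[0,b)$, the function $\varphi$ is increasing and convex, with $\varphi(0)=0$. So $\varphi(E)\ge\varphi(Y)+\varphi(E-Y)$ on $\{E<b\}$. Let $z=\mathbb E[E-Y;E<b]\in[0,1]$. Jensen's inequality and (11) give
$$\mathbb E[\varphi(E);E<b]\ge\ell-K'+z^{5/2}\ell,$$
where $K'>0$ does not depend on $b>w$ or on $E$.

If $b^{3/2}\Delta\ge cK'$, then (12) follows. Otherwise $\Delta\le cK'$ and $bp\le(cK'/c_L)^{2/3}$. For all small $c$, this implies
$$z\ge1-\Delta-bp-\mathbb EY\ge(1-\mathbb EY)/2.$$
Then (12) holds below some $x_0$ that does not depend on $c$. Decreasing $c$ once more ensures $\Phi\le D$ on $[x_0,1)$, and Lemma A.3(1) gives $D\ge\Phi$.

**The limit $L\to\infty$.** For $m=1-ua^2$ with $u$ bounded, Taylor expansion gives
$$1-\mathbb EY_m^{5/2}=\tfrac52\big(u-\tfrac18\big)a^2+O(a^4).$$
In particular, $C(L)=O(a^2)$. By Jensen's inequality, the ratio defining $C(L)$ is at least $\frac25(1-\mathbb EY_m)^{1/2}$, so only bounded $u$ can approach the infimum. Therefore
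$$L\,C(L)\to\frac25\min_{u>1/8}\frac{u^{3/2}}{u-1/8}=\frac{3\sqrt6}{20}.\qquad∎$$

### A.6 Proof of Theorem 3.1

Each gain is nonincreasing in $L$. By (1) and Theorems 3.3 and 3.5,
$$G^{\rm iid}_\alpha\ge G^{\rm ind}_\alpha\ge\frac1{240\max\{L,2\}},\qquad G^{\rm cond}_\alpha\ge\frac{\alpha^{3/2}}{12\max\{L,1\}}.$$

Suppose that $L\ge2^{12}$. For $0<g\le1/2$, the boundary $b=(1-g)/\alpha$ satisfies $b\ge L^{1/4}$ and $b^{-3/2}\le3\alpha^{3/2}\le3a$. Theorems 3.3–3.5 then give
$$2^{-21}a\le\delta^{\rm iid}(b)<a/2,\qquad\delta^{\rm ind}(b)<4a^2,\qquad\delta^{\rm cond}(b)<40a^2\alpha^{3/2}.$$
Each of these bounds is below $1/2$. Taking it as $g$ in (1) gives the same bound, with weak inequality, for the corresponding gain.

For $4/9\le L<2^{12}$, the bound $G_\alpha^\bullet\le1$ suffices in the i.i.d. and independent models. In the conditional model, the gain is at most its value at $L=4/9>L_*$. By Theorem 3.6, that value is at most a universal constant times $\alpha^{3/2}$. ∎
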